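# RATES OF CONVERGENCE OF θ-BOUNDED RANK-ONE UPDATE METHODS AND GLOBAL CONVERGENCE OF A SAFEGUARDED CLASS ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F:R^n\to R^n$ have a zero at which the Jacobian is symmetric, positive definite and Lipschitz. Liao proved that the $\theta$-bounded rank-one updates converge Q-superlinearly if the starting point and starting matrix are both accurate and the steps are computed from $B_k$. We show that the steps may also be computed from $B_k^T$, and we bound the rate in each case. With $B_k$ the error decays doubly exponentially. With $B_k^T$ and $n\ge2$ it is at most $2^{-(1-o(1))k^2/(4(n-1))}$; the order $k^2$ is sharp, and so is the constant when $n=2$.

When $F$ is the gradient of a convex function, we remove both conditions on the start. With a Wolfe line search, and with Todd's rank-one update as a safeguard, the same conclusions hold from every starting point and every positive definite starting matrix. Todd's own method is a special case.

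**Key words.** Quasi-Newton updates, $\theta$-bounded class, Wolfe line search, global convergence, superlinear convergence.

## 1 Introduction

A quasi-Newton method for $F(x)=0$ corrects an approximate Jacobian $B$ after each step $s$, using the change $y$ in $F$. Liao [11] introduced the class $\mathcal A$ of updates

$$B_+=B+(y-Bs)\left[\theta\frac{y}{y^Ts}+(1-\theta)\frac{Bs}{s^TBs}\right]^T,\tag{1}$$

where $\theta=\theta_k$ is a bounded sequence. The choice $\theta=1$ is Pearson's update. The class was motivated by the update of Todd [19],

$$\bar B=B+\frac{(y-Bs)(y+B^Ts)^T}{y^Ts+s^TBs},\tag{2}$$

which preserves positive definiteness. These matrices are not symmetric, so a step can be computed from $B$ (*version a*) or from $B^T$ (*version b*).

Theorem 3.7 of [11] gives local Q-superlinear convergence of class $\mathcal A$ in version a. Its proof uses bounded deterioration, in the line of Broyden, Dennis and Moré [1], Stachurski [18] and Ip and Todd [7], so $x_0$ and $B_0$ must both be accurate. It gives no rate beyond superlinearity. Version b and Todd's method are tested numerically in [11], but the theorem covers neither.

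More is known for other updates. Bounds of the form $(C/k)^{k/2}$ hold locally for Broyden's methods [12] and for BFGS and DFP [17]. Gay [5] proved that Broyden's method is locally $2n$-step quadratically convergent. Li and Fukushima [10] globalized it by a derivative-free line search and a damped update, assuming a nonsingular Jacobian throughout a level set. Transposed directions with *exact* line searches are classical; see Dixon [4].

For Wolfe line searches on convex functions, Powell [15] proved global and superlinear convergence of BFGS. Byrd, Nocedal and Yuan [2] extended this to the convex Broyden class without DFP, and DFP can fail under the Wolfe conditions [13]. The global rates for BFGS on strongly convex functions in [8, 16] have the form $\exp(-\Omega(k\log k))$. Kumada, Marumo and Takeda [9] recently obtained the global rate $\exp(-\Omega(k^2/n))$ using Hessian-vector products, and a doubly exponential rate using exact generalized eigenpairs involving the Hessian.

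Our main result, Theorem 3.9, keeps Liao's assumptions at the solution and extends his theorem in three ways.

* Either version may be used at each iteration.
* If version a is used throughout, the R-order is at least the positive root of $t^{2n}=t+1$. If version b is used throughout and $n\ge2$, the error is at most $2^{-(1-o(1))k^2/(4(n-1))}$.
* For gradients of convex functions, these conclusions hold from any $x_0$ and any positive definite $B_0$, provided that Wolfe steps are taken and (1) is safeguarded by (2).

Thus both rates of [9] are reached asymptotically, up to the constants in the exponents, from function values and gradients alone and without strong convexity away from the solution. Unlike [8, 9, 16], we do not bound the iteration at which the fast convergence begins. We know of no earlier analogue of Powell's theorem for (2), and of no earlier superlinear rate for (1) in version b with unit steps. The bound for version a adapts Gay's argument.

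## 2 The class $\mathcal B$ of safeguarded rank-one update methods

Norms are Euclidean or spectral unless marked otherwise. We call a real matrix $B$ *positive* if $S=(B+B^T)/2$ is positive definite. For such $B$ put

$$G=BS^{-1}B^T,\qquad \Psi(B)=\operatorname{tr}G+\operatorname{tr}S^{-1}.$$

Bars, primes and subscripts on $B$ carry over to $S$ and $G$. With $N=B-S$ we have

$$G=S+N^TS^{-1}N\succeq S,\qquad G^{-1}=\tfrac12(B^{-1}+B^{-T}).\tag{3}$$

Hence $\|B\|\le\|G\|^{1/2}\|S\|^{1/2}\le\|G\|\le\Psi(B)$ and $\|B^{-1}\|\le\|S^{-1}\|\le\Psi(B)$. We write $F_k=F(x_k)$.

**Algorithm**

0. Choose $x_0$ and a positive matrix $B_0$. Set $k=0$.
1. Stop if $F_k=0$. Otherwise solve $B_kp_k=-F_k$ (version a) or $B_k^Tp_k=-F_k$ (version b).
2. Choose $\alpha_k>0$ and put $s_k=\alpha_kp_k$, $x_{k+1}=x_k+s_k$, $y_k=F_{k+1}-F_k$.
3. Compute $B_{k+1}$ by (1) or (2), increase $k$ and return to step 1.

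In both versions, (3) gives

$$-F_k^Tp_k=p_k^TB_kp_k=F_k^TG_k^{-1}F_k .\tag{4}$$

*Unit steps* means $\alpha_k=1$. When $F=\nabla f$, *Wolfe steps* means

$$f(x_{k+1})\le f(x_k)+c_1F_k^Ts_k,\qquad F_{k+1}^Ts_k\ge c_2F_k^Ts_k,\tag{5}$$

with fixed $0<c_1<1/2$ and $c_1<c_2<1$, and with $\alpha_k=1$ whenever this value satisfies (5).

Let $\bar B_{k+1}$ be Todd's update of $B_k$. We measure the departure from it by

$$\eta_k=\|\bar S_{k+1}^{-1/2}(B_{k+1}-\bar B_{k+1})\bar S_{k+1}^{-1/2}\|.$$

**Definition 1** Fix $\Gamma>0$. A run of the algorithm belongs to the class $\mathcal B$ if the parameters $\theta_k$ are bounded and there is $k_0\in\{0,1,\dots,\infty\}$ such that

(i) for $k<k_0$, the matrix $B_{k+1}$ is positive and
$$\Psi(B_{k+1})+\sum_{j=0}^k\|B_{j+1}-B_j\|^2\le\Psi(B_0)+\Gamma;$$

(ii) for $k\ge k_0$, we have $\eta_k\le1/2$ and $\sum_{j=k_0}^k\eta_j\le\Gamma$.

Any method of class $\mathcal A$ can be safeguarded in this way. Keep the update (1) as long as it passes test (i), and let $k_0$ be the first failure. From then on, keep (1) when it passes test (ii), and otherwise use (2), for which $\eta_k=0$. Both tests involve only computed quantities. There are no restarts or gradient steps, and the secant equation always holds.

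Todd's method is the case $k_0=0$, $\eta_k\equiv0$. Test (i) serves to leave Liao's iterates unchanged in the region covered by his theorem.

## 3 Superlinear convergence

Our standing assumptions are those of [11]. The function $F$ is continuously differentiable on an open convex set containing a zero $x_*$. The Jacobian $J_*=J(x_*)$ is symmetric positive definite, and

$$\|J(x)-J_*\|\le\kappa_0\|x-x_*\|\quad\text{for $x$ near $x_*$}.\tag{6}$$

In the lemmas we disregard runs that stop at a zero of $F$. The letters $C$ and $c$ denote positive constants independent of $k$.

The first three lemmas do not use the standing assumptions. The positivity assertion in the first is due to Todd [19].

**Lemma 3.1** *Let $B$ be positive, let $y^Ts>0$, and put $d=S^{-1}(y+B^Ts)$. Then the matrix $\bar B$ in (2) is positive, and*

$$\bar S^{-1}=S^{-1}-\frac{dd^T}{d^TBd}+\frac{ss^T}{y^Ts},\qquad 
\bar G=G-\frac{(Bd)(Bd)^T}{d^TBd}+\frac{yy^T}{y^Ts},\tag{7}$$

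$$\det\bar S\ge\frac{y^Ts}{s^TBs}\det S,\tag{8}$$

$$\Psi(\bar B)=\Psi(B)-\frac{\|Bd-d\|^2}{d^TBd}+\frac{\|y-s\|^2}{y^Ts}.\tag{9}$$

**Proof.** Put $z=y+B^Ts$, so that $z^Ts>0$. Let the columns of $Z$ be a basis of $z^\perp$ with $Z^TSZ=I$. Then $\bar BZ=BZ$ and $\bar Bs=y$. Consequently $2Z^T\bar Ss=Z^T(y+B^Ts)=0$, and also $Z^TSd=Z^Tz=0$. The matrices $[Z,s]$ and $[Z,d]$ are nonsingular, and

$$[Z,s]^T\bar S[Z,s]=\operatorname{diag}(I,\,y^Ts),\qquad [Z,d]^TS[Z,d]=\operatorname{diag}(I,\,d^TBd).$$

Thus $\bar B$ is positive, and

$$\bar S^{-1}=ZZ^T+\frac{ss^T}{y^Ts},\qquad S^{-1}=ZZ^T+\frac{dd^T}{d^TBd}.$$

This gives the first identity in (7). The second follows from $\bar BZ=BZ$ and $\bar Bs=y$.

Next, $(\det[Z,s])^2\det\bar S=y^Ts$, while Hadamard's inequality gives $(\det[Z,s])^2\det S\le s^TBs$. This proves (8). Taking traces in (7) proves (9). $\square$

**Lemma 3.2** *Let $\bar B$ be positive and suppose that $\eta=\|\bar S^{-1/2}(B'-\bar B)\bar S^{-1/2}\|\le1/2$. Then $B'$ is positive, $S'\succeq e^{-2\eta}\bar S$ and $G'\preceq e^{3\eta}\bar G$. In particular $\Psi(B')\le e^{3\eta}\Psi(\bar B)$.*

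**Proof.** The matrix inequalities are invariant under congruence, so we may take $\bar S=I$. The symmetric and skew parts of $B'-\bar B$ have norm at most $\eta$. Thus $S'\succeq(1-\eta)I\succeq e^{-2\eta}I$. By (3) and the Cauchy–Schwarz inequality, for every $p$,

$$p^TG'p\le(1+\eta)\|p\|^2+\frac{(\|\bar Np\|+\eta\|p\|)^2}{1-\eta}\le\frac{1+\eta}{1-\eta}\left(\|p\|^2+\|\bar Np\|^2\right)\le e^{3\eta}p^T\bar Gp.\qquad\square$$

We can now apply Powell's trace and determinant argument [15], with the trace replaced by $\|G\|$ and the determinant taken of $S$.

**Lemma 3.3** *Let $F=\nabla f$, where $f\in C^2(R^n)$ is convex and bounded below, and its Hessian is bounded on $\{f\le f(x_0)\}$. Every method of class $\mathcal B$ with Wolfe steps is well defined and satisfies $\liminf\|F_k\|=0$. Moreover, for some $c_0>0$ and all $k\ge1$,*

$$\sum_{j<k}\frac{\alpha_j}{j+1}\ge c_0\log k.\tag{10}$$

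**Proof.** If $B_k$ is positive, then $p_k$ is a descent direction by (4), so a Wolfe step exists. By (4) and (5),

$$y_k^Ts_k\ge(1-c_2)\frac{s_k^TB_ks_k}{\alpha_k}>0.\tag{11}$$

Test (i), or Lemmas 3.1 and 3.2, then show that $B_{k+1}$ is positive. Let $L$ bound the Hessian on the level set. Convexity gives $\|y_k\|^2\le Ly_k^Ts_k$ and $y_k^Ts_k\le L\|s_k\|^2$.

If $k_0=\infty$, then $G_k$ and $S_k^{-1}$ are bounded, and (11) gives $\alpha_k\ge c$.

If $k_0<\infty$, then (7) and Lemma 3.2 give $\|G_{k+1}\|\le e^{3\eta_k}(\|G_k\|+L)$ for $k\ge k_0$. Hence $\|G_k\|\le C(k+1)$. By (11), (8), Lemma 3.2 and $S_k\preceq G_k$,

$$\prod_{j=k_0}^{k-1}\frac{1-c_2}{\alpha_j}\le\prod_{j=k_0}^{k-1}\frac{y_j^Ts_j}{s_j^TB_js_j}\le e^{2n\Gamma}\frac{\det S_k}{\det S_{k_0}}\le C(k+1)^n.$$

The arithmetic–geometric mean inequality now gives $\liminf k^{-1}\sum_{j<k}\alpha_j\ge1-c_2$.

In both cases $\|G_k\|\le C(k+1)$, and there is $c_0>0$ with $\sum_{j<k}\alpha_j\ge c_0k$ for all $k\ge1$. Summation by parts gives (10). Finally, (4) and (5) imply

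$$f(x_k)-f(x_{k+1})\ge\frac{c_1\alpha_k\|F_k\|^2}{\|G_k\|}.\tag{12}$$

Thus $\sum\alpha_k\|F_k\|^2/(k+1)<\infty$, and (10) forces $\liminf\|F_k\|=0$. $\square$

From now on we use the standing assumptions. The substitution

$$x\mapsto J_*^{1/2}(x-x_*),\qquad F\mapsto J_*^{-1/2}F,\qquad B\mapsto J_*^{-1/2}BJ_*^{-1/2}$$

preserves both updates, both versions, the conditions (5) and the numbers $\eta_k$. It changes norms and $\Psi$ by bounded factors, so the left side in test (i) remains bounded. We may therefore assume that $x_*=0$ and $J_*=I$. Put

$$e_k=\|x_k-x_*\|,\qquad E_k=B_k-I,\qquad u_k=s_k/\|s_k\|,\qquad \zeta_k=y_k-s_k,$$

$$\sigma_k=\|\zeta_k\|/\|s_k\|,\qquad\rho_k=\|E_ku_k\|,\qquad\beta_k=\|B_{k+1}-B_k\|,\qquad q_k=\|s_{k+1}\|/\|s_k\|.$$

Near $x_*$, (6) gives $\sigma_k\le\kappa_0\max\{e_k,e_{k+1}\}$. The secant equation reads $E_{k+1}s_k=\zeta_k$, so $\rho_k\le\beta_k+\sigma_k$. Both updates have the form

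$$E_{k+1}=E_k(I-u_kv_k^T)+\frac{\zeta_kv_k^T}{\|s_k\|},\qquad v_k^Tu_k=1.\tag{13}$$

If $\rho_k,\sigma_k\le1/2$, inspection of the two formulas shows that

$$\|v_k-u_k\|\le\begin{cases}C(\rho_k+\sigma_k)&\text{for (1)},\\ C(\|E_k^Tu_k\|+\sigma_k)&\text{for (2)},\end{cases}\tag{14}$$

where $C$ depends only on the bound for $|\theta_k|$.

We call a run *regular* if

* $x_k\to x_*$, and $\alpha_k=1$ for all large $k$;
* the matrices $B_k$ are positive and $\Psi(B_k)$ is bounded;
* $\sum(\beta_k^2+\sigma_k^2)<\infty$.

The next two lemmas establish regularity, globally and locally.

**Lemma 3.4** *Let $F=\nabla f$ with $f\in C^2(R^n)$ convex. Every run of class $\mathcal B$ with Wolfe steps is regular.*

**Proof.** The point $x_*$ is the unique minimizer of the convex function $f$, so the level sets are compact and Lemma 3.3 applies. A subsequence of $\{x_k\}$ tends to $x_*$. Since $f(x_k)$ decreases, the whole sequence does. Hence $\sigma_k\to0$.

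Write $\Psi_k=\Psi(B_k)$, and write (9) as $\Psi(\bar B_{k+1})=\Psi_k-\tau_k+\nu_k$, where

$$\tau_k=\frac{\|E_kd_k\|^2}{d_k^TB_kd_k},\qquad\nu_k=\frac{\|\zeta_k\|^2}{y_k^Ts_k}.$$

For large $k$ we have $\nu_k\le2\sigma_k^2$. If $k_0<\infty$, Lemma 3.2 gives $\Psi_{k+1}\le e^{3\eta_k}(\Psi_k-\tau_k+\nu_k)$ for $k\ge k_0$. Multiplying by $\exp(-3\sum_{j=k_0}^k\eta_j)$ and summing, we get

$$\Psi_k+\sum_{j=k_0}^{k-1}\tau_j\le e^{3\Gamma}\Big(\Psi_{k_0}+\sum_{j=k_0}^{k-1}\nu_j\Big).\tag{15}$$

So $\Psi_k=o(k)$. This is also true if $k_0=\infty$.

Put $\varphi_k=f(x_k)-f(x_*)$. For large $k$ we have $e_k^2/4\le\varphi_k\le\|F_k\|^2$, and then (12) gives

$$\varphi_{k+1}\le\Big(1-\frac{c_1\alpha_k}{\Psi_k}\Big)\varphi_k\le\exp\Big(-\frac{2\alpha_k}{c_0(k+1)}\Big)\varphi_k.$$

By (10), $\varphi_k=O(k^{-2})$. Therefore $\sum\sigma_k^2<\infty$.

If $k_0=\infty$, test (i) bounds $\Psi_k$ and $\sum\beta_k^2$. Suppose that $k_0<\infty$. By (15), $\Psi_k$ and $\Psi(\bar B_{k+1})$ are bounded and $\sum\tau_k<\infty$. Drop the subscripts and put $r=y-Bs=\zeta-Es$. Then $d=2s+S^{-1}r$. Using $2r=(B+B^T)S^{-1}r$, we obtain

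$$Ed=2\zeta-(B^T+I)S^{-1}r .$$

Since $\|(B^T+I)^{-1}\|\le1$ and $\|d\|\le C\|s\|$, it follows that $\|r\|\le C(\sigma_k+\sqrt{\tau_k})\|s\|$. Hence

$$\beta_k\le\|\bar B_{k+1}-B_k\|+\eta_k\|\bar S_{k+1}\|\le C(\sigma_k+\sqrt{\tau_k}+\eta_k),$$

and $\sum\beta_k^2<\infty$.

In both cases $\rho_k\to0$ and $p_k\to0$. Since $p_k$ is parallel to $u_k$, (4) gives $-F_k^Tp_k=(1+o(1))\|p_k\|^2$. By Taylor's theorem,

$$f(x_k+p_k)-f(x_k)=(\tfrac12+o(1))F_k^Tp_k,\qquad F(x_k+p_k)^Tp_k=o(\|p_k\|^2).\tag{16}$$

Thus $\alpha_k=1$ satisfies (5) for all large $k$. $\square$

The following proof is Liao's bounded deterioration argument. The matrix estimate in it does not depend on how the step was computed.

**Lemma 3.5** *For each $\bar\theta$ there are $\varepsilon,\Delta>0$ with the following property. If $e_0\le\varepsilon$ and $\|B_0-J_*\|\le\Delta$, then every run of class $\mathcal A$ with unit steps and $|\theta_k|\le\bar\theta$ is well defined and regular.*

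**Proof.** Let $\delta>0$ be small; the constants below do not depend on it. Suppose that $e_k\le\delta$ and $\|E_k\|_F\le\delta$, where $\|\cdot\|_F$ is the Frobenius norm. Then $B_k$ is positive. In either version,

$$e_{k+1}\le\|B_k^{-1}\|(\|E_k\|e_k+\kappa_0e_k^2)\le e_k/2.$$

So $\sigma_k\le\kappa_0e_k\le1/2$, and (1) is defined. By (13) and (14),

$$\|E_{k+1}-E_k(I-u_ku_k^T)\|_F\le C(\rho_k^2+\sigma_k).$$

Also $\|E_k(I-u_ku_k^T)\|_F^2=\|E_k\|_F^2-\rho_k^2$. If $C\le1/(4\delta)$, we conclude that

$$\|E_{k+1}\|_F\le\|E_k\|_F-\frac{\rho_k^2}{4\delta}+C\kappa_0e_k.$$

Choose $\Delta$ and $\varepsilon\le\delta$ so that $\|E_0\|_F+2C\kappa_0\varepsilon\le\delta$. By induction, $\|E_k\|_F\le\delta$ and $e_k\le2^{-k}\varepsilon$ for all $k$, and $\sum\rho_k^2\le4\delta^2$. Since $\beta_k\le C(\rho_k+\sigma_k)$, we also have $\sum(\beta_k^2+\sigma_k^2)\le C\delta^2$. $\square$

The criterion of Dennis and Moré [3] for a step in version b concerns $E_k^Tu_k$, whereas the update controls $E_ku_k$. We pass from one to the other by looking one step ahead.

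**Lemma 3.6** *In a regular run, $\sum q_k^2<\infty$ and $\sum(e_{k+1}/e_k)^2<\infty$. Consequently $e_k\le(C/k)^{k/2}$ for $k\ge1$.*

**Proof.** For large $k$, the quantities $\|s_k\|$, $\|F_k\|$ and $e_k$ agree up to bounded factors. If step $k$ is in version a, then $F_{k+1}=(B_{k+1}-B_k)s_k$, so $q_k\le C\beta_k$. If it is in version b, then

$$F_{k+1}=\zeta_k-E_k^Ts_k.\tag{17}$$

By (4), whichever version is used at step $k+1$,

$$c\|s_{k+1}\|^2\le-F_{k+1}^Ts_{k+1}=s_k^TE_ks_{k+1}-\zeta_k^Ts_{k+1}\le(\rho_{k+1}+\beta_k+\sigma_k)\|s_k\|\|s_{k+1}\|.$$

In both cases $q_k\le C(\beta_k+\beta_{k+1}+\sigma_k+\sigma_{k+1})$, which is square summable. The last assertion follows from the arithmetic–geometric mean inequality. $\square$

The next lemma is a perturbed form of Gay's termination theorem [5]. We use nested subspaces, as in O'Leary's account of that theorem [14].

**Lemma 3.7** *If a regular run uses version a for all large $k$, then $e_{k+2n}\le Ce_ke_{k+1}$ for all large $k$.*

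**Proof.** Put $A_j=I-B_j^{-1}$; these matrices are bounded. For large $j$, the matrix $B_{j+1}-B_j$ is $F_{j+1}$ times a row vector. Since $A_{j+1}-A_j=B_j^{-1}(B_{j+1}-B_j)B_{j+1}^{-1}$, we have

$$F_{j+1}=A_jF_j+\zeta_j,\qquad A_{j+1}y_j=\zeta_j,\qquad A_{j+1}=A_j+(I-A_j)F_{j+1}w_j^T,\tag{18}$$

with $\|F_{j+1}\|\|w_j\|\le C$. By Lemma 3.6, for large $j$ we also have

$$\|F_{j+1}\|\le\tfrac12\|F_j\|\le\|y_j\|,\qquad\|\zeta_j\|\le C\|F_j\|^2.$$

Fix a large $k$ and put $\omega=\|F_k\|\|F_{k+1}\|$. Then $\zeta_j=O(\omega)$ for $j>k$. Call an orthogonal projector $P$, with complement $Q=I-P$, *good at $j$* if

$$\|QF_j\|=O(\omega),\qquad\|QA_{j-1}P\|\,\|F_j\|=O(\omega).$$

The implied constants will change only a bounded number of times and will not depend on $k$. The identity is good at every $j\ge k$.

We first show that if $P$ is good at $j>k$, then it is good at $j+1$. The two bounds give $Q(I-A_{j-1})F_j=O(\omega)$. The last identity in (18) then gives $\|QA_jP\|\|F_j\|=O(\omega)$. The first identity gives

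$$QF_{j+1}=QA_jPF_j+QA_jQF_j+Q\zeta_j=O(\omega),$$

and the claim follows.

Now let $P\ne0$ be good at $j$, where either $j>k$, or $j=k$ and $P=I$. Then $P$ is also good at $j+1$ and $j+2$, and $Qy_j=O(\omega)$. Let $\mu$ be the least singular value of $PA_{j+1}P$ as an operator on the range of $P$. By (18),

$$\mu\|y_j\|\le\|A_{j+1}Py_j\|+\mu\|Qy_j\|\le\|\zeta_j\|+O(\omega).$$

Multiplying by $\|F_{j+1}\|/\|y_j\|$ gives $\mu\|F_{j+1}\|\le C\|F_j\|\|F_{j+1}\|+O(\omega)=O(\omega)$. Choose a unit vector $z$ in the range of $P$ with $\|z^TA_{j+1}P\|=\mu$. Then

$$z^TF_{j+2}=z^TA_{j+1}PF_{j+1}+z^TA_{j+1}QF_{j+1}+z^T\zeta_{j+1}=O(\omega).$$

It follows that $P-zz^T$ is good at $j+2$.

Starting from $P=I$ at $j=k$ and repeating this $n$ times, we find that $P=0$ is good at $k+2n$. That is, $\|F_{k+2n}\|=O(\omega)$. $\square$

For version b we count the large ratios $q_k$ with a regularized determinant, a device familiar from online learning [6].

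**Lemma 3.8** *Let $n\ge2$. If a regular run with bounded $\theta_k$ uses version b for all large $k$, then*

$$\limsup_{k\to\infty}\frac{\log_2e_k}{k^2}\le-\frac1{4(n-1)}.$$

**Proof.** By (17) and $F_{k+1}=-B_{k+1}^Ts_{k+1}$, for large $k$,

$$E_k^Tu_k=q_k(u_{k+1}+E_{k+1}^Tu_{k+1})+\zeta_k/\|s_k\|.\tag{19}$$

By Lemma 3.6, $\|E_k^Tu_k\|$ is square summable. By (14), so is $\|v_k-u_k\|$. Since $\|v_k\|^2=1+\|v_k-u_k\|^2$, we have $\sum\log\|v_k\|<\infty$.

Let $t$ be large, and put $\lambda=2^{-t}/t$ and $K=\lceil t/\sqrt{\log t}\,\rceil$. Lemma 3.6 gives $\sigma_k\le(C/k)^{k/2}$, so $\sum_{k\ge K-1}\sigma_k\le\lambda$. Below, $o(1)$ refers to $t\to\infty$ and is uniform in $k\ge K$. Define

$$\Phi_k=\log\det(I+\lambda^{-2}E_kE_k^T)\ge0,\qquad W_k=(I+\lambda^{-2}E_k^TE_k)^{-1},$$

and put $\hat v_k=v_k/\|v_k\|$ and $m_k=\hat v_k^TW_k\hat v_k\in(0,1]$.

The projector $I-u_kv_k^T$ has range $v_k^\perp$ and norm $\|v_k\|$. Hence

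$$(I-u_kv_k^T)(I-u_kv_k^T)^T\preceq\|v_k\|^2(I-\hat v_k\hat v_k^T).$$

The formula for the determinant of a rank-one modification gives

$$\det\big(I+\lambda^{-2}E_k(I-\hat v_k\hat v_k^T)E_k^T\big)=m_ke^{\Phi_k}.$$

The last term in (13) changes each singular value by at most $C\sigma_k$, and the function $x\mapsto\log(1+x^2/\lambda^2)$ has Lipschitz constant $1/\lambda$. Together these facts give

$$\Phi_{k+1}\le\Phi_k+\log m_k+2n\log\|v_k\|+C\sigma_k/\lambda.$$

The matrix $E_K$ is bounded, and it has a singular value at most $\|E_Ku_{K-1}\|=\sigma_{K-1}\le\lambda$. So $\Phi_K\le2(n-1)\log(1/\lambda)+C$, and summation yields

$$\sum_{k\ge K}\log_2(1/m_k)\le(2(n-1)+o(1))\,t.\tag{20}$$

Now suppose that $k\ge K$ and $q_k\ge2^{-t}=t\lambda$. Put $\gamma=u_k^Tu_{k+1}$. By (19) and (13),

$$E_k^Tu_k/q_k=u_{k+1}+o(1),\qquad E_{k+1}^Tu_k/q_k=u_{k+1}-\gamma u_k+o(1).$$

For every $j$ we have $\|W_j^{1/2}\|\le1$ and $\|W_j^{1/2}E_j^T\|\le\lambda$. Therefore

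$$W_k^{1/2}u_{k+1}=o(1),\qquad W_{k+1}^{1/2}(u_{k+1}-\gamma u_k)=o(1).$$

Since $\hat v_j=u_j+o(1)$ for $j\ge K$, it follows that

$$\sqrt{m_k}\le\|u_k-\gamma u_{k+1}\|+o(1)=\sqrt{1-\gamma^2}+o(1),\qquad\sqrt{m_{k+1}}\le|\gamma|+o(1).$$

Thus $m_km_{k+1}\le1/4+o(1)$.

Each index occurs in at most two such pairs $(k,k+1)$. So (20) and $K=o(t)$ imply

$$\#\{k:q_k\ge2^{-t}\}\le(2(n-1)+o(1))\,t.$$

Fix $\xi>2(n-1)$. For all large $j$, the $j$-th largest of the numbers $q_k$ is then less than $2^{-j/\xi}$. Hence

$$e_k\le C\|s_k\|=C\|s_0\|q_0\cdots q_{k-1}\le C'\,2^{-k^2/(2\xi)}$$

for large $k$. Letting $\xi$ decrease to $2(n-1)$ completes the proof. $\square$

We can now state the main theorem.

**Theorem 3.9** *Let $F(x_*)=0$, let $J_*$ be symmetric positive definite, and let (6) hold. Let $|\theta_k|\le\bar\theta$, and allow either version at each iteration. Assume one of the following.*

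*(L) The method is of class $\mathcal A$ with unit steps, $\|x_0-x_*\|\le\varepsilon$ and $\|B_0-J_*\|\le\Delta$. Here $\varepsilon,\Delta>0$ are sufficiently small, depending only on $F$, $x_*$ and $\bar\theta$.*

*(G) $F=\nabla f$ with $f\in C^2(R^n)$ convex, and the method is of class $\mathcal B$ with Wolfe steps. The point $x_0$ and the positive matrix $B_0$ are arbitrary.*

*Then the method is well defined. Either it stops at $x_*$, or the following hold for $e_k=\|x_k-x_*\|$.*

1. *The matrices $B_k$ and $B_k^{-1}$ are bounded, $\alpha_k=1$ for all large $k$, and $\sum(e_{k+1}/e_k)^2<\infty$. In particular, $x_k\to x_*$ Q-superlinearly.*
2. *If version a is used for all large $k$, then $e_{k+2n}\le Ce_ke_{k+1}$ for large $k$. Moreover $e_k\le\exp(-c\,t_n^k)$ for large $k$, where $t_n>2^{1/(2n)}$ is the positive root of $t^{2n}=t+1$.*
3. *If version b is used for all large $k$ and $n\ge2$, then $e_k\le2^{-(1-o(1))k^2/(4(n-1))}$.*

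**Proof.** The method is well defined by Lemma 3.5 in case (L) and by Lemma 3.3 in case (G). It can stop only at $x_*$, which is the only zero in the region visited. An infinite run is regular by Lemma 3.5 or Lemma 3.4. Lemmas 3.6, 3.7 and 3.8 give assertion 1, the first part of assertion 2, and assertion 3.

For the rest of assertion 2, put $\ell_k=-\log(Ce_k)$. For large $k$ we have $\ell_k>0$ and $\ell_{k+2n}\ge\ell_k+\ell_{k+1}$. By induction, $\ell_k\ge c\,t_n^k$ for large $k$. $\square$

Liao's theorem is the Q-superlinear convergence in assertion 1, in case (L) with version a. In the region covered by his theorem, neither the safeguard nor the line search alters his iterates. Indeed, the proof of Lemma 3.5 gives $\|B_k-J_*\|=O(\delta)$ and $\sum\beta_k^2=O(\delta^2)$. For any given $\Gamma$ and small enough $\delta$, test (i) therefore never fails. If $F$ is a gradient, (16) holds with $O(\delta)$ in place of $o(1)$, so every unit step is a Wolfe step.

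Taking $k_0=0$ and $\eta_k\equiv0$ in case (G) shows that Todd's method, with no safeguard at all, converges globally and Q-superlinearly in both versions, at the stated rates.

## 4 Examples

In place of numerical tests we give two examples that can be checked by hand. In both, $f(x)=\|x\|^2/2$, so that $F(x)=x$ and $y=s$.

**Example 1.** *The rate in version b.* Take unit steps in version b, using (2) or (1) with any bounded parameters. Let $x_0\neq0$, $w$ and $h_0$ lie in a fixed plane, with polar angles $0$, $\pi/8$ and $\pi/4$ respectively. Let $\|w\|=1$, let $\|h_0\|=\Delta$ be small, and put $B_0=I+wh_0^T$.

By (13), (14) and (17), all vectors remain in this plane, and $E_k=wh_k^T$ with

$$h_{k+1}=h_k-(h_k^Tu_k)v_k,\qquad x_{k+1}=-(w^Ts_k)h_k.$$

Here $h_{k+1}\perp u_k$, and both $u_k$ and $v_k$ equal $-x_k/\|x_k\|+O(\|h_k\|)$. Let $\phi_k$ be the polar angle of $x_k$ modulo $\pi$. As long as $w^Ts_k\ne0$, the vector $h_k$ has angle $\phi_{k+1}$, and

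$$\phi_{k+2}=\phi_k+\frac\pi2+O(\|h_k\|),\qquad\frac{\|h_{k+1}\|}{\|h_k\|}=|\sin(\phi_{k+1}-\phi_k)|+O(\|h_k\|),$$

$$\frac{e_{k+1}}{e_k}=\|h_k\|\left(|\cos(\phi_k-\pi/8)|+O(\|h_k\|)\right).$$

Induction gives $0<\|h_k\|\le(3/4)^k\Delta$ and $\phi_k=k\pi/4+O(\Delta)$, uniformly in $k$. In particular $|\cos(\phi_k-\pi/8)|\ge\cos(3\pi/8)-O(\Delta)$, so $w^Ts_k$ never vanishes. We obtain $\|h_{k+1}\|/\|h_k\|=2^{-1/2}+O(\Delta)$ and $e_{k+1}\ge\|h_k\|e_k/3$. Thus

$$\liminf_{k\to\infty}\frac{\log_2e_k}{k^2}\ge-\frac14-O(\Delta).$$

Both $\Delta$ and $\|x_0\|$ can be arbitrarily small, and the unit steps are Wolfe steps. So the order $k^2$ in assertion 3 is sharp for every $n\ge2$ and every method of class $\mathcal A$, and the constant is sharp for $n=2$. These runs have R-order one, so assertion 2 does not extend to version b.

**Example 2.** *The safeguard cannot be omitted.* Let $n=2$ and $\theta_0<1$, and put

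$$B_0=\begin{pmatrix}1&-a\\a&1\end{pmatrix},\qquad a^2=\frac1{1-\theta_0}.$$

This matrix is positive and commutes with rotations. In a positively oriented orthonormal basis that begins with $u_0$, the update (1) gives

$$B_1=\begin{pmatrix}1&-a\\0&1-(1-\theta_0)a^2\end{pmatrix},$$

which is singular. This happens for every $x_0\ne0$, for every step length and in both versions. It covers Liao's modified McCormick method ($\theta_0=0$) and his L method, for which $\theta_0=1/2$ here.

Pearson's method can fail even from a symmetric positive definite matrix. Take version a with unit steps and $x_0=(7,2)^T$. Then

$$B_0=\begin{pmatrix}7&2\\2&1\end{pmatrix},\qquad B_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B_2=\begin{pmatrix}0&1\\0&1\end{pmatrix},$$

with $x_1=(6,2)^T$ and $x_2=(4,0)^T$. Both steps satisfy (5) with $c_2=0.9$. Scaling $x_0$ moves the example arbitrarily close to the solution.

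## 5 Conclusions

Under Liao's local hypotheses, the $\theta$-bounded rank-one methods converge Q-superlinearly in both versions, but at different worst-case rates. Version a is doubly exponential. For fixed $n\ge2$, version b has worst-case error $\exp(-\Theta(k^2))$. For a convex function whose Hessian is positive definite and Lipschitz at the minimizer, Wolfe steps and Todd's safeguard give the same rates from any starting point and any positive starting matrix. Without the assumptions at the minimizer, Lemma 3.3 still gives $\liminf\|\nabla f(x_k)\|=0$ for convex functions that are bounded below and have bounded Hessian on the level set.

Three limitations remain. In case (G) the safeguard may act infinitely often, so the global theorem concerns class $\mathcal B$ and not the unmodified class $\mathcal A$; Example 2 shows that some modification is needed. The rates are asymptotic, with no bound on the length of the initial phase. Finally, we have not determined whether the constant $1/(4(n-1))$ is sharp for $n\ge3$.
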